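# The Worst-Case Sampling Rate for Nonlinear Systems with a Smooth Stabilizer of Finite-Order Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how often a zero-order hold, or any other finite-dimensional linear hold, must be updated in order to stabilize a nonlinear system asymptotically, and not only practically. The system is assumed to be smooth and to have a smooth global stabilizer whose closed loop tolerates perturbations of size $\varepsilon|x|^N$ near the origin. Suppose that the hold has order $d$ and reproduces the feedback signal on a center manifold up to $O(|x|^q)$. Then update intervals of length $c|x|^\kappa$ near the origin suffice, where $\kappa=\max\{0,N-2q\}/(2d+2)$ for affine in the control systems and $\kappa=\max\{0,N-2q\}/(2d)$ in general. For every hold, every $q$ and every odd $N>2q$, we give polynomial systems for which no controller achieves a smaller exponent. In particular, there is a cubic system with a linear global stabilizer and a quadratic control Lyapunov function that cannot be stabilized through a zero-order hold with a positive dwell time. When $N\le 2q$, a fixed period suffices on every bounded set of initial states. For finite $N$ this can always be arranged by building into the hold a model of the critical modes and of their harmonics of order less than $N/2$.

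## 1. Introduction

The digital implementation of stabilizing feedback is a much studied problem of nonlinear control. With a zero-order hold and a fixed sampling period, the general theorems give semiglobal *practical* stability: trajectories approach a neighborhood of the origin whose size shrinks with the period [7], [17]. Convergence to the origin itself has been obtained under further hypotheses, mainly local exponential stability of the continuous-time loop [14] or homogeneity [9]. Event-triggered and minimum attention designs [1], [15], [18] let the state decide when the input is updated, and a positive lower bound on the time between updates is a central concern there. The work closest to ours is [19], which treats systems with center manifolds. It obtains such a bound together with ultimate boundedness, and with asymptotic stability for controllers of a special structure.

Tsinias [25] establishes *Weak Global Asymptotic Stabilization by Sampled-Data Feedback* (SDF-WGAS) under conditions weaker than those of the Artstein-Sontag theorem [2], [20]. In this notion the sampling intervals may shrink to zero with the state, and the input may have any shape between samples. A question is thus left open. If the shape of the input is dictated by a given hold, can the intervals be kept away from zero and, if not, how fast must they shrink?

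We consider $C^\infty$ systems

$$\dot x=F(x,u),\quad (x,u)\in\mathbb R^n\times\mathbb R^m,\qquad F(0,0)=0, \tag{1.1}$$

and in particular affine in the control systems

$$\dot x=f(x)+\sum_{i=1}^m u_ig_i(x). \tag{1.2}$$

We put $\nu=1$ for (1.2) and $\nu=0$ for the general case (1.1). We assume that there is a $C^\infty$ feedback $k$ with $k(0)=0$, such that the origin is globally asymptotically stable for $X(x):=F(x,k(x))$. Three numbers enter the answer: the order $d$ of the hold, the order $N$ of the stability margin of $k$, which we require to be finite, and the ripple order $q$. They are defined below. The exponent of the sampling rate is

$$\kappa:=\frac{\max\{0,\,N-2q\}}{2d+2\nu}. \tag{1.3}$$

The paper is organized as follows. Section 2 contains a general approximation result (Proposition 1): a held input can reproduce one step of the closed loop with an error that is *quadratic* in the ripple.

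In Section 3 we deduce that update intervals $c|x|^\kappa$ near the origin give global asymptotic stabilization (Proposition 2). In particular, a fixed period suffices on bounded sets of initial states when $N\le2q$. This goes beyond the exponentially stable case, and for every finite $N$ it can be achieved by a suitable choice of the hold (Corollary 1).

In Section 4 we prove that, for odd $N>2q$, the exponent (1.3) is optimal in the worst case (Proposition 3). The lower bound applies to every input that the hold can generate, so it covers periodic, event-triggered, dynamic and predictive controllers alike. It follows that smooth stabilizability does not imply stabilizability by a zero-order hold with a dwell time, even under the Artstein-Sontag hypothesis (Example 1).

Several ingredients have precedents. Matching a continuous-time trajectory by a redesigned or multirate input is a classical idea [10], [16], [26]. Our obstruction is a sampled form of the sign-definite quadratic obstructions to local controllability [4], [22], which also limit the order of splitting methods [3]. Generalized holds go back at least to [11], and holds containing an internal model are used in ripple-free regulation [6], [8]. To our knowledge, the exponent (1.3), the threshold $N=2q$ and the lower bound are new.

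*Notation and Definitions:* We write $D=d/dt$, and $\|\cdot\|$ denotes the supremum norm. The trajectory of (1.1) from $x_0$ under the control $u$ is $\pi(\cdot,x_0,u)$. The field $X$ acts on functions as a derivation, so that $P(X)k$ is defined for every polynomial $P$. The class $KL$ has its usual meaning. The letters $c$ and $C$ denote positive constants that may change from line to line.

Since the origin is stable, the Jacobian $\partial X(0)$ has no eigenvalue with positive real part. Split $\mathbb R^n$ into its center and stable subspaces. For every finite $r$ there is a local center manifold $\mathcal W=\{(y,\chi(y))\}$ of class $C^r$, see [5]. We fix one with $r\ge2$ and write $x=(y,\chi(y)+s)$. Near the origin the closed loop reads

$$\dot y=G(y)+O(|s|),\qquad \dot s=Ss+O(|x||s|). \tag{1.4}$$

Here $S$ is Hurwitz and the spectrum $\Lambda$ of $\partial G(0)$ lies on the imaginary axis. Either $y$ or $s$ may be absent.

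**Definition 1.** A *hold of order* $d\ge1$ is a monic real polynomial $P$ of degree $d$. A control $u$ is *$P$-held* if there is a locally finite set of *update times* between which every component of $u$ satisfies $P(D)u=0$.

The zero-order hold is $P(\lambda)=\lambda$, and $P(\lambda)=\lambda^d$ gives piecewise polynomial inputs. In general, a $P$-held control is the output of a linear signal generator whose state is reset at the update times.

**Definition 2.** The feedback $k$ has a *margin of order* $N\ge1$ if, for some $\varepsilon>0$, the origin is locally asymptotically stable for the set of all absolutely continuous solutions of

$$|\dot x-X(x)|\le\varepsilon|x|^N. \tag{1.5}$$

This is the usual robustness requirement in the theory of critical cases [13]. Local exponential stability gives $N=1$. If $X$ is analytic near the origin and has an analytic strict Lyapunov function $V$ there, the Łojasiewicz inequality gives $XV\le-c|x|^N$ for some $N$. Then $k$ has a margin of finite order.

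**Definition 3.** A positive integer $q$ is a *ripple order* of the pair $(k,P)$ if

$$(P(X)k)(x)=O(|x|^q)\quad\text{for }x\in\mathcal W,\ x\to0. \tag{1.6}$$

Thus, on $\mathcal W$, the ideal input signal satisfies the equation of the hold up to $O(|x|^q)$. The value $q=1$ is always a ripple order.

## 2. A General Result

Fix a hold $P$ of order $d$ and a ripple order $q$. For $x_0\in\mathbb R^n$, let $x^*(\cdot)$ be the trajectory of $X$ from $x_0$, and let $u^*(t):=k(x^*(t))$. Let $w$ be a continuous function on $\mathbb R^n$ that is positive outside the origin and equals $|s|+|x|^q$ near it.

Near the origin, (1.4) gives $|\dot s|\le C|s|$ along the closed loop, and (1.6) gives $|P(X)k|\le Cw$. Hence, for $x_0$ in a compact set and $t\in[0,1]$,

$$|P(D)u^*(t)|\le Cw(x_0),\qquad |x^*(t)|^q\le Cw(x_0),\qquad w(x_0)\le C|x_0|. \tag{2.1}$$

**Proposition 1.** There exist an integer $M$, a number $\tau_1\in(0,1]$ and controls $v=v_{x_0,\tau}$ on $[0,\tau]$, defined for $x_0\in\mathbb R^n$ and $0<\tau\le\tau_1$, with the following properties. Each $v$ is $P$-held, with updates at the multiples of $\tau/M$. For every compact set $K$ there are $\tau_K\in(0,\tau_1]$ and $C$ such that, for $x_0\in K$ and $\tau\le\tau_K$,

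$$\|v-u^*\|+\|\pi(\cdot,x_0,v)-x^*\|\le C\tau^dw(x_0)\quad\text{on }[0,\tau], \tag{2.2a}$$

$$|\pi(\tau,x_0,v)-x^*(\tau)|\le C\tau^{2d+2\nu+1}w(x_0)^2. \tag{2.2b}$$

**Remark 1.** The square in (2.2b) is the essential point. No power of $\tau$ can replace it when the period is fixed and $x_0\to0$. No controllability hypothesis is made, and the stability margin plays no role in this section.

**Proof of Proposition 1:** We use the following consequence of the variation of constants formula. Let $R$ be a monic polynomial of degree $L$, and let $\phi\in C^L[0,\tau]$ with $\tau\le1$. Let $\phi_0$ be the solution of $R(D)\phi_0=0$ whose derivatives of order less than $L$ at $t=0$ agree with those of $\phi$. Then

$$\|\phi-\phi_0\|\le C_R\,\tau^L\,\|R(D)\phi\|. \tag{2.3}$$

**Step 1: The first-order kernel.** Put $A(x):=\partial_xF(x,k(x))$ and $B(x):=\partial_uF(x,k(x))$. Let $Y$ solve $\dot Y=A(x^*(t))Y$ with $Y(0)=I$, and define

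$$b(t):=Y(t)^{-1}B(x^*(t)).$$

For a smooth $n\times m$ matrix function $a$, let $\mathcal La:=Xa-Aa$. Then

$$D\big[Y^{-1}a(x^*)\big]=Y^{-1}(\mathcal La)(x^*).$$

Since $X(0)=0$, the operator $\mathcal L$ preserves the functions that are $O(|x|^q)$. It therefore acts on the finite-dimensional space of $(q-1)$-jets at the origin. Let $R_0$ be the characteristic polynomial of this action. Put $R(\lambda):=\lambda^{d+2}R_0(\lambda)$, and let $L\ge d+2$ be its degree.

By the Cayley-Hamilton theorem, $R(\mathcal L)B=O(|x|^q)$. So (2.1) gives $\|R(D)b\|\le Cw(x_0)$. Suppose that $e:[0,\tau]\to\mathbb R^m$ satisfies

$$\int_0^\tau\phi(t)e(t)\,dt=0\quad\text{for all scalar }\phi\text{ with }R(D)\phi=0. \tag{2.4}$$

Applying (2.3) to the entries of $b$, we obtain

$$\Big|\int_0^\tau b(t)e(t)\,dt\Big|\le C\tau^{d+3}w(x_0)\|e\|. \tag{2.5}$$

Note that $R$ does not depend on $x_0$, and that (2.4) implies $\int_0^\tau e=0$.

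**Step 2: Correction of the ripple.** Let $M:=3(L+2m)$. We claim that the following holds for all small $\tau$. To every continuous $e_0:[0,\tau]\to\mathbb R^m$ we can add a $P$-held function, with updates at the multiples of $\tau/M$, so that the sum $e$ satisfies (2.4) and

$$\|e\|\le C\|e_0\|,\qquad \int_0^\tau\eta_i(t)e_j(t)\,dt=0\quad(1\le i,j\le m),\qquad\text{where }\eta(t):=\int_0^te. \tag{2.6}$$

Rescale time to $[0,1]$. Then $P$ and $R$ become $\tau^dP(\lambda/\tau)$ and $\tau^LR(\lambda/\tau)$. These polynomials extend continuously to $\tau=0$, with values $\lambda^d$ and $\lambda^L$.

Let $\mathcal H_\tau$ be the space of rescaled scalar $P$-held functions, and let $\mathcal E_\tau$ be the rescaled kernel of $R(D)$. Both spaces have bases that depend continuously on $\tau\in[0,1]$. The space $\mathcal H_0$ contains the functions that are constant on each of the $M$ subintervals, and $\mathcal E_0$ consists of the polynomials of degree less than $L$.

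A polynomial of degree less than $L$ with zero mean on each of $M\ge L$ disjoint intervals has $L$ roots, so it vanishes. Hence the moment map $\mathcal H_0\to\mathcal E_0^*$, $a\mapsto(\phi\mapsto\int\phi a)$, is onto. By continuity, the moment map $\mathcal H_\tau\to\mathcal E_\tau^*$ has a uniformly bounded right inverse for small $\tau$. We can thus correct $e_0$ to a function $\bar e$ that satisfies (2.4) and $\|\bar e\|\le C\|e_0\|$.

It remains to cancel the integrals in (2.6). On functions with zero mean, consider the skew-symmetric form

$$\Omega(a,a'):=\int_0^1\Big(\int_0^ta\Big)a'(t)\,dt.$$

Let $\mathcal H^0_\tau$ be the zero-mean subspace of $\mathcal H_\tau$, with the $L^2$ inner product. Group the $M$ subintervals into consecutive triples. On each triple, consider the step functions with values $(1,-1,0)$ and $(0,1,-1)$, extended by zero. The form $\Omega$ is nonzero on each such pair, and it vanishes between functions from different triples. So $\Omega$ has rank at least $2(L+2m)$ on $\mathcal H^0_0$. Consequently there is $\sigma>0$ such that, for small $\tau$, the Hermitian form $i\Omega$ on the complexification of $\mathcal H^0_\tau$ has at least $L+2m$ eigenvalues $\ge\sigma$.

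The subspace

$$Z:=\{a\in\mathcal H^0_\tau:\ a\perp\mathcal E_\tau,\ \ \Omega(a,\bar e_j)=0\text{ for }j=1,\dots,m\}$$

has codimension at most $L+m$ in $\mathcal H^0_\tau$. By Cauchy's interlacing theorem, the restriction of $i\Omega$ to it has at least $m$ eigenvalues $\ge\sigma$. The normal form of skew-symmetric matrices then provides $\phi_1,\dots,\phi_m,\psi_1,\dots,\psi_m\in Z$ with

$$\Omega(\phi_i,\psi_j)=\delta_{ij},\qquad \Omega(\phi_i,\phi_j)=\Omega(\psi_i,\psi_j)=0.$$

Their $L^2$ norms are at most $\sigma^{-1/2}$. Their supremum norms are therefore bounded independently of $\tau$ and $\bar e$.

If $\bar e=0$, take $e=0$. Otherwise put $a_{ij}:=\Omega(\bar e_i,\bar e_j)$ and

$$e_i:=\bar e_i+\|\bar e\|\,\phi_i+\frac1{2\|\bar e\|}\sum_{l=1}^ma_{il}\psi_l.$$

Since $|a_{ij}|\le\|\bar e\|^2$, we have $\|e\|\le C\|\bar e\|$. Condition (2.4) is preserved, and

$$\Omega(e_i,e_j)=a_{ij}+\tfrac12(a_{ji}-a_{ij})=0.$$

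This proves the claim.

Now let $v_0$ be the solution of $P(D)v_0=0$ that (2.3) associates with $u^*$. Apply the claim to $e_0:=v_0-u^*$ and put $v:=u^*+e$. Then $v$ is $P$-held, with updates at the multiples of $\tau/M$. By (2.1) and (2.3),

$$\|e\|\le C\tau^dw(x_0). \tag{2.7}$$

**Step 3: The error at time $\tau$.** Let $x_0\in K$. For small $\tau$, the trajectory $x(t):=\pi(t,x_0,v)$ stays in a fixed compact set. We have $|x(t)-x_0|\le C\tau$ and, by Gronwall's inequality, $|x(t)-x^*(t)|\le C\tau\|e\|$. Together with (2.7), this gives (2.2a).

Let $\Psi(t,\xi)$ be the value at time $\tau$ of the solution of $\dot x=F(x,u^*(\cdot))$ that equals $\xi$ at time $t$. For $\xi$ in a fixed compact set and $\tau\le\tau_K$, this map is smooth, and its derivatives up to order three are uniformly bounded. Moreover, $\partial_\xi\Psi(t,x^*(t))=Y(\tau)Y(t)^{-1}$. Differentiating $\Psi(t,x(t))$ with respect to $t$, we get

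$$\Delta:=x(\tau)-x^*(\tau)=\int_0^\tau\partial_\xi\Psi(t,x(t))\,\big[F(x(t),v(t))-F(x(t),u^*(t))\big]\,dt. \tag{2.8}$$

For the general system (1.1), the integrand equals $Y(\tau)b(t)e(t)+O(\|e\|^2)$.

For the affine system (1.2), the integrand equals $\sum_je_j(t)\gamma_j(t,x(t))$, where $\gamma_j(t,\xi):=\partial_\xi\Psi(t,\xi)g_j(\xi)$. In this case

$$\dot x-\dot x^*=\sum_ie_ig_i(x_0)+O(\tau\|e\|),$$

so that $x-x^*=\sum_i\eta_ig_i(x_0)+O(\tau^2\|e\|)$. Consequently,

$$\gamma_j(t,x(t))=\gamma_j(t,x^*(t))+\sum_i\eta_i(t)\,\partial_\xi\gamma_j(0,x_0)\,g_i(x_0)+O(\tau^2\|e\|).$$

Insert this into (2.8). The first term contributes $Y(\tau)\int_0^\tau be$. The second contributes zero, by (2.6). The third contributes $O(\tau^3\|e\|^2)$.

In both cases we have shown that

$$\Delta=Y(\tau)\int_0^\tau b(t)e(t)\,dt+O(\tau^{1+2\nu}\|e\|^2).$$

Now (2.5) and (2.7) give (2.2b). ∎

## 3. Stabilization by Means of a Prescribed Hold

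We first show that the margin depends only on the dynamics on the center manifold, and that larger perturbations are tolerated away from it. We use the converse Lyapunov theorem of [24] in the following form. Suppose that the origin is locally asymptotically stable for a locally Lipschitz differential inclusion $\dot y\in\mathcal G(y)$ with nonempty compact convex values. Then there is a smooth positive definite function $V$ near the origin with $\nabla V(y)\cdot\zeta\le-V(y)$ for all $\zeta\in\mathcal G(y)$.

**Lemma 1.** (i) The feedback $k$ has a margin of order $N$ if and only if, for some $\varepsilon_0>0$, the origin is locally asymptotically stable for

$$|\dot y-G(y)|\le\varepsilon_0|y|^N. \tag{3.1}$$

(ii) In that case there exist $\varepsilon>0$, $\beta_0\in KL$ and a continuous function $\mu$ on $\mathbb R^n$, positive outside the origin and equal to $\varepsilon(|x|^N+|s|)$ near it, such that every solution of

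$$|\dot x-X(x)|\le\mu(x) \tag{3.2}$$

satisfies $|x(t)|\le\beta_0(|x(0)|,t)$.

**Proof:** Suppose that $k$ has a margin of order $N$. If $y(\cdot)$ solves (3.1) near the origin and $\varepsilon_0$ is small, then $(y,\chi(y))$ solves (1.5), by the invariance of $\mathcal W$. This proves the "only if" part of (i).

Conversely, suppose that the origin is locally asymptotically stable for (3.1), and let $V$ be the corresponding Lyapunov function. Choose Euclidean norms for $s$ and $y$, and a constant $\alpha>0$, such that

$$\langle s,Ss\rangle\le-\alpha|s|^2,\qquad |\langle y,G(y)\rangle|\le\frac{\alpha}{8N}|y|^2\ \text{ near }0.$$

This is possible because $S$ is Hurwitz and $\Lambda$ is imaginary. Consider a solution of $|\dot x-X(x)|\le\varepsilon(|x|^N+|s|)$. By (1.4), for small $\varepsilon$ and near the origin,

$$|\dot y-G(y)|\le C_0|s|+C_0\varepsilon|y|^N,\qquad D|s|\le-\tfrac34\alpha|s|+C_0\varepsilon|y|^N,$$

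with $C_0$ independent of $\varepsilon$. Choose $\gamma>0$, and then $\varepsilon$, so that

$$C_0\gamma\le\min\Big\{\frac{\varepsilon_0}2,\frac\alpha{16N}\Big\},\qquad C_0\varepsilon\le\min\Big\{\frac{\varepsilon_0}2,\frac{\alpha}{16N},\frac{\alpha\gamma}8\Big\}.$$

Define the positive definite Lipschitz function

$$U:=V(y)+\max\{0,\ |s|-\gamma|y|^N\}.$$

At almost every time at which $|s|\le\gamma|y|^N$, inequality (3.1) holds and $\dot U=\dot V\le-V$. At almost every time at which $|s|>\gamma|y|^N$, we use $\nabla V(0)=0$ and obtain, near the origin,

$$\dot V\le-V+\tfrac18\alpha|s|,\qquad D|s|\le-\tfrac58\alpha|s|,\qquad \big|D(\gamma|y|^N)\big|\le\tfrac14\alpha|s|.$$

Thus $\dot U\le-\min\{1,\alpha/4\}\,U$ almost everywhere, as long as the solution is in a certain neighborhood $\mathcal U$ of the origin. This completes the proof of (i).

For (ii), let $V_0$ be a smooth proper strict Lyapunov function for $X$, and take $\ell>0$ with $\{V_0\le\ell\}\subset\mathcal U$. Choose $\mu$ so that:

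- it equals $\varepsilon(|x|^N+|s|)$ on $\{V_0\le\ell/4\}$;
- it does not exceed this function on $\{V_0\le\ell\}$;
- it satisfies $\mu|\nabla V_0|\le-\frac12XV_0$ on $\{V_0\ge\ell/2\}$.

Along solutions of (3.2), $V_0$ decreases while $V_0\ge\ell/2$. So the set $\{V_0\le\ell\}$ is forward invariant, and it is reached in a time that is bounded on bounded sets of initial states. Inside this set, $U$ decays exponentially. The $KL$ estimate follows. ∎

We can now state the main positive result.

**Proposition 2.** Assume that the smooth global stabilizer $k$ has a margin of order $N$. Let $P$ be a hold of order $d$, let $q$ be a ripple order of $(k,P)$, and let $\kappa$ be given by (1.3). Then there exist $\beta\in KL$ and a continuous map $T:\mathbb R^n\setminus\{0\}\to(0,\tau_1]$ with

$$T(x)=c|x|^\kappa\quad\text{near the origin}, \tag{3.3}$$

such that the following hold for $x(0)\ne0$.

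(i) Let $0=t_0<t_1<\dots$ satisfy $t_{j+1}-t_j\le T(x(t_j))$. On each interval $[t_j,t_{j+1})$, apply the $P$-held control $u(t):=v_{x(t_j),\,t_{j+1}-t_j}(t-t_j)$ of Proposition 1. Then $x(t_j)\neq0$ for all $j$, and

$$|x(t)|+|u(t)|\le\beta(|x(0)|,t)\quad\text{for all }t<\sup_jt_j. \tag{3.4}$$

(ii) The choice $t_{j+1}=t_j+T(x(t_j))$ gives $t_j\to\infty$. The system is thus globally asymptotically stabilized, with update intervals $T(x(t_j))/M$.

(iii) If $N\le2q$, then for every $r>0$ there is $\tau_r>0$ such that every constant period $t_{j+1}-t_j=\tau\le\tau_r$ satisfies the hypothesis of (i) whenever $|x(0)|\le r$.

**Remark 2.** Simply holding the value $k(x(t_j))$ can be much worse. Consider $\dot y=u$ in $\mathbb C$ with $k(y)=(i-|y|^2)y$, for which $N=3$ and $q=1$. Holding this value for a time $\tau$ multiplies $|y|^2$ by $(1-\tau|y|^2)^2+\tau^2$. A decrease therefore requires $\tau<2|y|^2$, whereas (1.3) gives $\kappa=1/4$.

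**Proof of Proposition 2:** For $x_0\ne0$, let $K$ be the smallest closed ball of integer radius about the origin that contains $x_0$, and let $\tau\le\tau_K$. With $\Delta$ as in (2.8), define

$$\tilde x(t):=x^*(t)+\frac t\tau\Delta,\qquad t\in[0,\tau].$$

This curve joins $x_0$ to $\pi(\tau,x_0,v)$. By (2.2b),

$$|\dot{\tilde x}-X(\tilde x)|\le\frac{|\Delta|}\tau+C|\Delta|\le C\tau^{2d+2\nu}w(x_0)^2. \tag{3.5}$$

Call $\tau\le\tau_K$ *admissible* at $x_0$ if $\tilde x$ solves (3.2). We distinguish two cases.

**Case 1:** $x_0$ lies in a compact subset of $\mathbb R^n\setminus\{0\}$. Then $\tilde x$ stays within $O(\tau)$ of $x_0$, where $\mu$ is bounded below. By (3.5), all sufficiently small $\tau$ are admissible, uniformly in $x_0$.

**Case 2:** $x_0$ is near the origin and $\tau\le c_0|x_0|^\kappa$, with $c_0\le1$. Let $s_0$ be the $s$-coordinate of $x_0$. By (1.3),

$$\tau^{2d+2\nu}w(x_0)^2\le2c_0\big(|s_0|^2+|x_0|^{\max\{N,2q\}}\big)\le Cc_0\,\mu(x_0).$$

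Hence both $|\Delta|$ and the left side of (3.5) are at most $Cc_0\mu(x_0)$.

Along the closed loop we have $|\dot x|\le C|x|$ and $|\dot s|\le C|s|$. So $\mu(x^*(t))\ge c_1\mu(x_0)$ on $[0,1]$, for some $c_1>0$. Since $\mu$ is Lipschitz near the origin,

$$\mu(\tilde x(t))\ge(c_1-Cc_0)\,\mu(x_0).$$

Therefore $\tau$ is admissible when $c_0$ is small.

By the two cases, there is a continuous positive map $T$ satisfying (3.3) such that every $\tau\le T(x_0)$ is admissible at $x_0$.

Under the hypothesis of (i), the curves $\tilde x$ concatenate to a solution of (3.2) that agrees with the true trajectory at the times $t_j$. Hence

$$|x(t_j)|\le\beta_0(|x(0)|,t_j).$$

Bounded solutions of (3.2) satisfy $|\dot{\tilde x}|\le C|\tilde x|$, so also

$$|x(t_j)|\ge e^{-Ct_j}|x(0)|>0. \tag{3.6}$$

By (2.1) and (2.2a), we have $|x(t)|+|u(t)|\le C|x(t_j)|$ on $[t_j,t_{j+1})$, where $C$ is uniform on bounded sets of initial states. Since $t_{j+1}-t_j\le1$, this proves (3.4).

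If the times $t_j$ in (ii) were bounded, then by (3.6) the states $x(t_j)$ would stay in a compact subset of $\mathbb R^n\setminus\{0\}$. The map $T$ is bounded below on such a set, which is a contradiction.

Finally, if $N\le2q$ then $\kappa=0$. In this case $T$ has a positive lower bound $\tau_r$ on $\{0<|x|\le\beta_0(r,0)\}$, and (iii) follows by induction on $j$. ∎

**Corollary 1.** Assume that the smooth global stabilizer $k$ has a margin of order $N$. Then the fixed-period conclusion of Proposition 2(iii) holds in each of the following cases.

(i) $P$ is the zero-order hold, and $X(x)=O(|x|^p)$ on $\mathcal W$ for an integer $p\ge N/2$.

(ii) $P$ is a suitable hold whose roots all have the form

$$\lambda_1+\dots+\lambda_j,\qquad \lambda_1,\dots,\lambda_j\in\Lambda,\quad 1\le j<N/2.$$

If there are no such sums, the zero-order hold works.

**Proof:** In case (i), $Xk=\partial k\cdot X=O(|x|^p)$ on $\mathcal W$, so $p$ is a ripple order.

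For (ii), put $q:=\lceil N/2\rceil$. If $q=1$ or $\mathcal W=\{0\}$, then $q$ is a ripple order for the zero-order hold. Otherwise, take $\mathcal W$ of sufficiently high differentiability class. The derivation $G$ acts on the $(q-1)$-jets of functions of $y$ that vanish at the origin. This action is triangular with respect to the degree, and its eigenvalues in degree $j$ are the sums of $j$ elements of $\Lambda$. Let $P$ be its characteristic polynomial. By the Cayley-Hamilton theorem,

$$(P(X)k)|_{\mathcal W}=P(G)(k|_{\mathcal W})=O(|y|^q).$$

So $q$ is a ripple order, and $N\le2q$. ∎

**Remark 3.** (i) Corollary 1(i) includes the exponentially stable case. It also includes the case in which the leading homogeneous part of $G$, of degree $p$, is asymptotically stable, since then $N=p$ [13]. Corollary 1(ii) applies whenever the closed loop is analytic near the origin and has an analytic strict Lyapunov function there.

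(ii) The controller of Proposition 2 reads the state once every $M$ updates. When the period is fixed, a standard dynamic programming argument (compare [12]) gives a memoryless single-rate feedback, which may be discontinuous. By [21], there are $\alpha_1,\alpha_2\in K_\infty$ with $\alpha_1(\beta(r,t))\le\alpha_2(r)e^{-t}$. Assign to each update interval the cost $\alpha_1(\sup(|x|+|u|))$. Let $W(x)$ be the infimum of the total cost over the $P$-held controls with update period $\tau/M$. Then $W(x)\le C\alpha_2(|x|)$ for $|x|\le r$.

At each $x\ne0$ with $W(x)<\infty$, apply the first piece of a control whose cost is within $\alpha_1(|x|)/2$ of $W(x)$. At each step, $W$ then decreases by at least half the cost of that step. The total cost is thus at most $2W(x(0))$, which gives stability and convergence.

## 4. Lower Bounds on the Update Rate

Let $N\ge3$ be an odd integer, let $q$ be a positive integer with $2q<N$, and let $\omega>0$. For $y\in\mathbb C$, $z\in\mathbb R$ and a scalar input $u$, consider

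$$\dot y=(i\omega+z^2-|y|^2)\,y,\qquad \dot z=-z^N+s^2, \tag{4.1a}$$

together with one of the following equations:

$$\dot s=u-\operatorname{Re}y^q\quad(\nu=1),\qquad\qquad s=u-\operatorname{Re}y^q\quad(\nu=0). \tag{4.1b}$$

For $\nu=1$ this is a polynomial affine system on $\mathbb R^4$. For $\nu=0$ it is a polynomial system of the form (1.1) on $\mathbb R^3$. The critical coordinates are now $(y,z)$. We use the feedback $k=\operatorname{Re}y^q-s$ for $\nu=1$, and $k=\operatorname{Re}y^q$ for $\nu=0$.

**Proposition 3.** Let $P$ be a hold of order $d$ with $P(iq\omega)\ne0$, and let $\kappa=(N-2q)/(2d+2\nu)$.

(i) The feedback $k$ globally asymptotically stabilizes (4.1). It has a margin of order $N$, and $q$ is a ripple order of $(k,P)$.

(ii) There is $c>0$, depending only on $N,q,\omega,P$, with the following property. Suppose that a $P$-held control drives an initial state with $y(0)\ne0$ and $z(0)>0$ to the origin as $t\to\infty$. Then, for every sufficiently small $\rho>0$, there is a time interval $I_\rho$ on which $\rho\le z\le2\rho$, and

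$$|I_\rho|\ge c\,\rho^{1-N},\qquad \#\{\text{updates in }I_\rho\}\ge c\,|I_\rho|\,\rho^{-\kappa}. \tag{4.2}$$

**Remark 4.** In (ii) the control need not come from a feedback, and stability is not required. The mechanism is as follows. A positive $z$ sustains the oscillation $y$. The hold cannot follow this oscillation exactly, and the square of the resulting ripple pushes $z$ upward.

**Proof of Proposition 3:** Write $r:=|y|$, so that $\dot r=(z^2-r^2)r$.

(i) In closed loop we have $\dot s=-s$ for $\nu=1$, and $s=0$ for $\nu=0$. Moreover, $|z|$ decreases when $|z|^N>s^2$, and $r$ decreases when $r>|z|$. So the closed loop is a cascade of input-to-state stable systems, and it is globally asymptotically stable. The set $\{s=0\}$ is a center manifold. The dynamics on it is (4.1a) with $s=0$, and we denote this field by $G$.

Perturb $G$ by a term of size at most $\varepsilon_0|(y,z)|^N$. If $2|z|\le r\le1$, then

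$$\dot r\le-\tfrac34r^3+\varepsilon_0(2r)^N.$$

If $r\le2|z|$, then

$$D|z|\le-|z|^N+\varepsilon_0(3|z|)^N.$$

For small $\varepsilon_0$, the function $\max\{r,2|z|\}$ is therefore a strict Lyapunov function near the origin. By Lemma 1(i), $k$ has a margin of order $N$.

Finally, $G(y^q)=q(i\omega+z^2-r^2)y^q$. By induction on the number of derivatives,

$$P(G)\,y^q=\big(P(iq\omega)+p(r^2,z)\big)\,y^q, \tag{4.3}$$

where $p$ is a polynomial with $p(0,0)=0$. Hence $q$ is a ripple order.

(ii) Since $\dot z\ge-z^N$, the coordinate $z$ stays positive. Let $\rho<\min\{r(0),z(0)/2\}$. Let $t''$ be the first time at which $z=\rho$, and let $t'$ be the last time before $t''$ at which $z=2\rho$. Put $I:=I_\rho:=[t',t'']$.

On $[0,t'']$ we have $z\ge\rho$, so $\dot r>0$ whenever $0<r<\rho$. Hence

$$r\ge\rho,\qquad\rho\le z\le2\rho\qquad\text{on }I. \tag{4.4}$$

We have $t'\to\infty$ as $\rho\to0$, so $(y,z)$ is uniformly small on $I$ when $\rho$ is small. Integrating the equation for $z$ gives

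$$|I|\ge\frac{\rho}{(2\rho)^N},\qquad \int_Is^2\,dt\le(2\rho)^N|I|. \tag{4.5}$$

The argument of $y$ is $\theta(t)=\theta(0)+\omega t$, whatever the control. Call a time $t$ *good* if

$$\big|\operatorname{Re}\big(P(iq\omega)e^{iq\theta(t)}\big)\big|\ge\tfrac12|P(iq\omega)|.$$

The good times form a periodic union of intervals, of density $2/3$.

Let $J=[a,a+|J|]\subset I$ be an interval of good times with $0<|J|\le1$ and with no update in its interior. We claim that

$$E:=\int_Js^2\,dt\ \ge\ c\,\rho^{2q}\,|J|^{2d+2\nu+1}. \tag{4.6}$$

First, the equation for $z$ gives $E\le\rho+(2\rho)^N\le1$. Let $(\bar y,\bar z)$ be the trajectory of $G$ that agrees with $(y,z)$ at time $a$. Put $h:=\operatorname{Re}y^q$ and $\bar h:=\operatorname{Re}\bar y^q$. By Gronwall's inequality,

$$|h-\bar h|\le CE\quad\text{on }J. \tag{4.7}$$

On $J$, the trajectory $(\bar y,\bar z)$ is small and $\bar y$ has argument $\theta(t)$. Also $|\bar y|\ge c\rho$, by (4.4). It follows from (4.3) that $P(D)\bar h$ has a constant sign on $J$, and that $|P(D)\bar h|\ge c\rho^q$ there.

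Fix a nonzero function $\varphi_0\ge0$ in $C_c^\infty(0,1)$, and put

$$\varphi(t):=\varphi_0\big((t-a)/|J|\big),\qquad\psi:=P(-D)\varphi.$$

Integration by parts gives

$$\Big|\int_J\bar h\psi\Big|=\Big|\int_J\varphi\,P(D)\bar h\Big|\ge c\rho^q|J|. \tag{4.8}$$

On the other hand, $P(D)u=0$ on $J$, so $\int_Ju\psi=0$. By (4.1b), $D^\nu s=u-h$. Therefore

$$\Big|\int_Jh\psi\Big|=\Big|\int_Js\,D^\nu\psi\Big|\le C|J|^{1/2-d-\nu}E^{1/2}. \tag{4.9}$$

By (4.7), and because $E\le1$ and $|J|\le1$,

$$\Big|\int_J(h-\bar h)\psi\Big|\le C|J|^{1-d}E\le C|J|^{1/2-d-\nu}E^{1/2}. \tag{4.10}$$

Inequalities (4.8)-(4.10) give $c\rho^q|J|\le C|J|^{1/2-d-\nu}E^{1/2}$, which is (4.6).

Now let $n_\rho$ be the number of updates in $I$. Cut the set of good times in $I$ at the update times and at the integers. For small $\rho$, the interval $I$ is long by (4.5). We then obtain intervals $J_1,\dots,J_Q$ as in the claim, with

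$$Q\le n_\rho+C|I|,\qquad\sum_l|J_l|\ge|I|/2.$$

Put $\delta:=2d+2\nu$. By (4.5), (4.6) and the convexity of $t\mapsto t^{\delta+1}$,

$$(2\rho)^N|I|\ \ge\ c\rho^{2q}\sum_{l=1}^Q|J_l|^{\delta+1}\ \ge\ c\rho^{2q}\,\frac{(|I|/2)^{\delta+1}}{Q^\delta}.$$

Hence $Q\ge c|I|\rho^{-\kappa}$. Since $\kappa>0$, the term $C|I|$ in the bound for $Q$ is negligible for small $\rho$, and (4.2) follows. ∎

We say that a control has *bounded update rate* if, for some $C$, every time interval $I$ contains at most $C(1+|I|)$ updates. This is weaker than having a positive dwell time.

**Corollary 2.** Fix a hold $P$ of order $d$, a positive integer $q$, and $\nu\in\{0,1\}$.

(i) For every odd $N>2q$, the exponent (1.3) is optimal in the following sense. There is a polynomial system that satisfies the hypotheses of Proposition 2 and has this property: if $\ell$ is a positive nondecreasing function, and a $P$-held controller makes all trajectories near the origin converge while waiting at least $\ell(|x|)$ after each update made at a state $x\neq0$, then $\ell(\rho)=O(\rho^\kappa)$ as $\rho\to0$.

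(ii) Let $N$ be an integer. Consider all systems of type $\nu$ that have a smooth global stabilizer with margin of order $N$ and ripple order $q$. All of them can be locally asymptotically stabilized by $P$-held controls with bounded update rate if and only if $N\le2q$.

(iii) Let $N\ge3$ be odd and $\omega>0$. Suppose that $P$ permits such stabilization for all systems of type $\nu$ that have a smooth global stabilizer with margin of order $N$ and $\Lambda=\{0,\pm i\omega\}$. Then $P(\pm ij\omega)=0$ for every integer $j$ with $1\le j<N/2$. So, for this class, none of the nonzero roots allowed in Corollary 1(ii) can be omitted.

**Proof:** For (i), choose $\omega$ with $P(iq\omega)\ne0$ and take the system (4.1). On $I_\rho$ we have $|x|\ge\rho$, so this interval contains at most $1+|I_\rho|/\ell(\rho)$ updates. Comparison with (4.2) gives $\ell(\rho)=O(\rho^\kappa)$.

In (ii), sufficiency is Proposition 2(iii). If $N>2q$, take (4.1) with $2q+1$ in place of $N$. Its stabilizer also has a margin of order $N$, and (4.2) excludes a bounded update rate.

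For (iii), if $P(ij\omega)\ne0$, apply Proposition 3 with $q=j$. ∎

**Example 1.** Take $N=3$ and $q=\omega=\nu=1$. In real coordinates, (4.1) is the cubic system

$$\begin{aligned}\dot y_1&=-y_2+(z^2-y_1^2-y_2^2)\,y_1,&\qquad \dot z&=-z^3+s^2,\\ \dot y_2&=y_1+(z^2-y_1^2-y_2^2)\,y_2,&\qquad \dot s&=u-y_1.\end{aligned} \tag{4.11}$$

It is globally asymptotically stabilized by the linear feedback $u=y_1-s$. The function $\Phi=\frac12|x|^2$ is a control Lyapunov function. Indeed, $g\Phi=s$, and on $\{s=0\}$ we have

$$f\Phi=z^2r^2-r^4-z^4<0\quad\text{for }x\ne0.$$

So (4.11) satisfies the Artstein-Sontag hypothesis, and hence the hypothesis of [25, Proposition 2].

Nevertheless, no piecewise constant control with bounded update rate drives a state with $y\ne0$ and $z>0$ to the origin. In particular, a control Lyapunov function alone cannot guarantee both convergence and a positive inter-event time, whatever triggering rule is used. With a zero-order hold, update intervals $c|x|^{1/4}$ near the origin suffice, and the exponent $1/4$ cannot be lowered.

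For the hold $P(\lambda)=\lambda^2+1$, formula (4.3) shows that $2$ is a ripple order. With this hold, a fixed period suffices on every bounded set of initial states.

**Example 2.** In Corollary 1(ii), the existence of a smooth stabilizer cannot be replaced by local controllability. The system

$$\dot x_1=u,\qquad\dot x_2=x_1,\qquad\dot x_3=x_2^2+x_1^3$$

is small-time locally controllable [22], [23]. Let $P$ be any hold, and let $u$ be $P$-held with dwell time $\delta>0$. Partition the time axis into intervals $J$ with $\delta\le|J|\le2\delta$ and no interior update. On each of them, $x_2$ belongs to the finite-dimensional kernel of $D^2P(D)$. Hence

$$\int_Jx_1^2=\int_J\dot x_2^2\le C\int_Jx_2^2,$$

with $C$ depending only on $P$ and $\delta$. As long as $|x_1|\le1/C$, the value of $x_3$ does not decrease from one end of $J$ to the other. So no linear hold with a positive dwell time stabilizes this system locally asymptotically.

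**Remark 5.** The optimality proved above is a worst-case statement. A particular system may admit a smaller exponent than (1.3), for instance through another choice of $k$. We do not give a necessary and sufficient condition for an individual system.
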